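# The Probability of Divergence in One-measurement Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theory for one-measurement simultaneous perturbation stochastic approximation (SPSA) assumes bounded iterates, an assumption that can fail with positive probability. This note finds the exact exponential rate of that probability. The setting is a smooth loss with one stationary point and regular, superlinear polynomial growth, light-tailed noise with standard deviation $\sigma>0$, and the usual gains $a_k,c_k$ with step-size exponent below one. For $\pm1$ perturbations, as the stability constant in $a_k$ grows,

$$\log P(\text{divergence})\sim-\frac{2}{\sigma}\operatorname{arccot}\Big(\frac{L^*}{\sigma}\Big)\min_k\frac{c_k^2}{a_k},$$

where $L^*$ is the minimum loss. The dimension, the initial point and the shape of the loss do not enter. In the same limit, a divergent run first settles near the minimizer and then leaves at a predictable iteration. For two-measurement SPSA, divergence is negligible on this exponential scale.

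## 1. Introduction

SPSA minimizes a loss function from noisy measurements of its values (Spall, 1992). Spall (1997) reduced the number of measurements per iteration from two to one and compared the efficiency of the two forms, called SPSA2 and SPSA1. That theory assumes that the iterates are almost surely bounded. The accompanying simulations, however, include divergent runs of SPSA1, and they use a constant $A$ in the step size to improve stability. Lauand and Meyn (2025) also observed divergence. Lauand and Meyn (2026, Proposition 1) proved that it has positive probability from every initial point for the scalar, noise-free loss $\theta^2$. They restore stability by letting the perturbation size depend on the iterate.

This note asks how likely the unmodified algorithm is to diverge, and how much protection $A$ provides. General stochastic approximation theory does not settle this. Lock-in estimates (Borkar, 2002; Kamal, 2010; Thoppe and Borkar, 2019) are one-sided and have unspecified constants. Large deviations results (Kushner, 1984; Dupuis and Kushner, 1989) treat exit from a bounded neighborhood, after which a run may still return. We know of no previous rate for the divergence of SPSA1.

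Under the conditions of Section 2, we obtain matching upper and lower bounds with a closed-form exponent. The exponent involves the loss only through its minimum and its current value. Section 3 states the results, Section 4 evaluates them for the quartic loss of Spall (1997), and the Appendix contains the proofs.

## 2. Algorithm

Let $L(\theta)$, $\theta\in\mathbb R^p$, be the loss and $g(\theta)$ its gradient. SPSA1 is the recursion

$$\hat\theta_{k+1}=\hat\theta_k-\frac{a_k}{c_k}\,y_k\,\xi_k,\qquad y_k=L(\hat\theta_k+c_k\Delta_k)+\epsilon_k,\tag{1}$$

where $\xi_k=(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1})^\top$. We impose three conditions.

**C1 (gains).** $a_k=a/(k+1+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, with $a,c,\gamma>0$, $A\ge0$ and $\gamma+\frac12<\alpha\le1$. It follows that $\beta=\alpha-2\gamma>0$.

**C2 (perturbations and noise).** The $\Delta_{ki}$ are i.i.d. and symmetric, with $|\Delta_{ki}|$ bounded and bounded away from zero. Put $\rho^2=E\Delta_{ki}^{-2}$. The $\epsilon_k$ are i.i.d. and independent of the perturbations, with mean zero, variance $\sigma^2\ge0$, and $Ee^{t|\epsilon_k|}<\infty$ for some $t>0$.

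**C3 (loss).** $L$ is twice continuously differentiable and has exactly one stationary point $\theta^*$. There are constants $1<m\le m'$ and $K$ such that, for all large $\|\theta\|$,

$$\|\theta\|^m\le L(\theta)\le\|\theta\|^{m'},\qquad \|g(\theta)\|\le KL(\theta).$$

Convexity is not required. Every strongly convex loss with a continuous, bounded Hessian satisfies C3.

The run starts at iteration $n\ge0$ from a fixed point $\hat\theta_n=x$. An ordinary run has $n=0$, while a general $n$ describes a run that is found at $x$ at iteration $n$. Write $L_k=L(\hat\theta_k)$, $L^*=L(\theta^*)$ and

$$T_k=a_k/c_k^2,\qquad T=\max_{k\ge n}T_k,\qquad V(\ell)=\sigma^2+\ell^2 .$$

Let $Z_k=\hat\theta_{k+1}-\hat\theta_k$, and let $E_k$ denote expectation given the history $\mathcal F_k$ up to $\hat\theta_k$. Since $E\xi_k=0$, $E\xi_k\Delta_k^\top=I$ and $E\xi_k\xi_k^\top=\rho^2I$, a Taylor expansion gives

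$$E_kZ_k=-a_k[g(\hat\theta_k)+O(c_k)],\qquad E_kZ_kZ_k^\top=a_kT_k[\rho^2V(L_k)I+O(c_k)],\tag{2}$$

uniformly for $\hat\theta_k$ in a compact set.

The following heuristic explains the results. By (2), SPSA1 resembles gradient descent with isotropic noise at temperature $T_k$. Climbing from level $\ell$ to $\ell+d\ell$ should then have probability about $\exp\{-2\,d\ell/(\rho^2V(\ell)T_k)\}$ (Freidlin and Wentzell, 2012). Such a transformation of the loss by loss-dependent noise is known for stochastic gradient descent (Mori *et al.*, 2022; Azizian *et al.*, 2024). For SPSA1 the variance is quadratic in the loss, so the climb to infinity can have a finite cost:

$$J(\ell)=\frac{2}{\rho^2}\int_\ell^\infty\frac{du}{\sigma^2+u^2}=\frac{2}{\rho^2\sigma}\operatorname{arccot}\frac{\ell}{\sigma}.\tag{3}$$

Here arccot takes values in $(0,\pi)$. When $\sigma=0$, the integral is $2/(\rho^2\ell)$ for $\ell>0$ and is infinite otherwise. The diffusion picture breaks down far from $\theta^*$, where the steps are no longer small, and the proof treats that region separately.

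## 3. Probability of divergence

Let $\mathcal D=\{\sup_k\|\hat\theta_k\|=\infty\}$ and $N=n+1+A$. We let $N\to\infty$ through any choice of $n$ and $A$. All other data are fixed unless stated otherwise.

**Proposition 1.** *Assume C1–C3 and $\alpha<1$. If $N\to\infty$ and $T_n/T\to\chi\in[0,1]$, then*

$$T\log P(\mathcal D)\to-\min\Big\{\frac{J(L(x))}{\chi},\;J(L^*)\Big\},\tag{4}$$

*where division by zero gives $\infty$. The same limit holds with $\{\|\hat\theta_k\|\to\infty\}$ in place of $\mathcal D$.*

*For $\alpha=1$, these conclusions hold if also $a\to\infty$ with $\log a=o(\log N)$. For $\alpha=1$ and fixed $a$, we have $\limsup T\log P(\mathcal D)\le-J(L(x))$.*

The two terms in (4) correspond to two ways of failing. The run may climb from $x$ at once. Alternatively, it may descend to $\theta^*$, wait until $T_k$ is largest, and climb from there. Two special cases with $\alpha<1$ isolate these mechanisms.

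First, fix $A$ and let $n\to\infty$, so that $\chi=1$. If $J(L(x))<\infty$, then

$$\log P(\mathcal D\mid\hat\theta_n=x)\sim-J(L(x))\,\frac{c_n^2}{a_n}.\tag{5}$$

At a poor point, $J(L(x))\approx2/(\rho^2L(x))$. This quantifies the sensitivity of SPSA1 to its starting point.

Second, take $n=0$ and let $A\to\infty$. Now $T_k$ rises to a peak near $k=2\gamma A/\beta$ before it decays, and $\chi=0$. If $J(L^*)<\infty$, then for every initial point

$$\log P(\mathcal D)\sim-\frac{\alpha^\alpha}{(2\gamma)^{2\gamma}\beta^\beta}\,\frac{c^2}{a}\,J(L^*)\,A^\beta .\tag{6}$$

For $\sigma>0$ we have $J<2\pi/(\rho^2\sigma)$. No steepening of the loss and no constant offset can raise the exponent beyond this ceiling.

The constant $A$ is meant to protect the early iterations. The next result shows that the remaining failures occur late.

**Proposition 2.** *Assume C1–C3, $\alpha<1$, $J(L^*)<\infty$ and $n=0$. Fix $\ell>L^*$ and $0<\eta<2\gamma/\beta$, and let $\kappa$ be the first $k\ge\eta A$ with $L_k\ge\ell$. Conditionally on $\mathcal D$,*

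$$\kappa/A\to2\gamma/\beta\quad\text{in probability as }A\to\infty .$$

The level $\ell$ may be arbitrarily close to $L^*$ or arbitrarily large. Thus a divergent run appears to have converged for a number of iterations proportional to $A$. It then passes any fixed higher level within $o(A)$ iterations.

SPSA2 replaces $y_k$ in (1) by half the difference of the measurements at $\hat\theta_k\pm c_k\Delta_k$. We take its two noise terms to be independent and as in C2.

**Proposition 3.** *Under C1–C3, SPSA2 satisfies $T\log P(\mathcal D)\to-\infty$ as $N\to\infty$.*

The asymptotic comparison in Spall (1997) can favor either form. The comparison of divergence probabilities favors SPSA2 whenever (4) applies and is finite. In that case Fatou's lemma also shows that, for each sufficiently large $N$, SPSA1 has $E\|\hat\theta_k-\theta^*\|^2\to\infty$ as $k\to\infty$. Its efficiency must then be measured by the limiting distribution of the bounded runs, rather than by its actual mean-square error.

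## 4. Numerical example

The figures below are evaluations of the limits above, not simulation results. Consider the loss of Spall (1997),

$$L(\theta)=\sum_{i=1}^5\big(\theta_i^2+0.1\,\theta_i^3+0.01\,\theta_i^4\big),$$

with Bernoulli $\pm1$ perturbations and Gaussian noise with $\sigma=0.01$. Condition C3 holds because $2+0.3t+0.04t^2$ has no real root and the leading form is positive definite. We use the exponents $\alpha=0.602$ and $\gamma=0.101$ of Spall (1998).

Here $L^*=0$ and $J(L^*)=100\pi$, so (6) becomes

$$\log P(\mathcal D)\sim-C_0\,(c^2/a)\,A^{0.4},\qquad C_0\approx461.$$

By Proposition 2, the failures concentrate at $k\approx0.505A$. Both figures would be the same for $L(\theta)=10^6\|\theta\|^2$ in any dimension. In (5), the coefficient $J(L(x))$ is $39.1$ at $x=(0.1,\dots,0.1)^\top$ and only $0.36$ at $x=(1,\dots,1)^\top$.

Now add a constant to the loss. The asymptotic covariance in Spall (1997, as corrected in its appendix) is proportional to $V(L^*)$, so it is the same for the offsets $+1$ and $-1$. Yet $J(1)\approx2.0$ and $J(-1)\approx626$. When a baseline is subtracted from the measurements, overestimating the minimum is therefore safer, in the sense of (6), than underestimating it by the same amount.

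## 5. Concluding remarks and extensions

Under C1–C3 with $\alpha<1$, the exponential rate at which SPSA1 diverges is determined by the ratios $a_k/c_k^2$, the constants $\sigma$ and $\rho$, and two values of the loss. The stability constant buys protection of order $A^\beta$ in the exponent, and it moves the most likely failure to iteration $2\gamma A/\beta$.

These are logarithmic asymptotics without finite-sample error bounds. Since $T_k$ rises slowly when $\gamma$ is small, (6) may be accurate only for large $A$. We have not determined the subexponential factor, or the exact exponent for $\alpha=1$ with fixed $a$. Losses with several stationary points and heavy-tailed noise also remain to be treated.

## APPENDIX: Derivation of Propositions 1–3

Throughout, $C$ denotes constants that do not depend on $N$, $k$ or $a$. An event is *negligible* if $T\log P(\text{event})\to-\infty$. Put $b_k=a_k/c_k$, so that $b_k^2=a_kT_k$.

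### The gains

With $\nu=(n+1)/N$ and $k=n+sN$,

$$T_k=ac^{-2}N^{-\beta}\,(s+\nu)^{2\gamma}(1+s)^{-\alpha}.$$

It suffices to work along subsequences on which $\nu$ converges. Then $T_k/T-f((k-n)/N)\to0$ uniformly in $k\ge n$, where $f$ is continuous and $f(0)=\chi$. The function $f$ tends to zero at infinity and attains its maximum $1$ only at $s^*=(2\gamma-\alpha\lim\nu)_+/\beta$. Maximizing with $\lim\nu=0$ gives the constant in (6).

Since $T\asymp aN^{-\beta}$ and $b_k\le(a/c)(k+1+A)^{\gamma-\alpha}$,

$$T\log N\to0,\qquad a_n\log N\to0,\qquad\sum_{k\ge n}b_k^2\to0,\qquad\max_{k\ge n}\frac{b_k}{T}\to0 .\tag{A1}$$

Except when $\alpha=1$ and $a$ is fixed, we also have

$$Na_n=aN^{1-\alpha}\to\infty .\tag{A2}$$

Under (A2), the sum of the $a_k$ over any window $[n+sN,\,n+s'N]$ with $0\le s<s'$ tends to infinity.

### Upper bound

Call a nondecreasing $C^2$ function $\Phi$ *admissible* if

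- $\Phi'$ has compact support in an interval $(\ell_-,\ell_+)$ with $L^*<\ell_-<\ell_+<\infty$;
- $\Phi=0$ below $\ell_-$;
- $\sup\frac12\rho^2V\Phi'<1$.

Write $\bar\Phi=\Phi(\ell_+)$. Multiplying $2/[\rho^2(V+1/j)]$ by smooth cutoffs that increase to $1$ on $(L^*,\infty)$ gives the derivatives of a sequence of admissible functions with

$$\bar\Phi-\Phi(\ell)\uparrow J(\ell)\qquad\text{for every }\ell\ge L^*.\tag{A3}$$

**Lemma 1.** *Fix an admissible $\Phi$ and $M\ge1$. There are $\delta>0$ and deterministic $e_k\ge0$ with $\sum_{k\ge n}e_k\to0$ such that the following holds for large $N$. If $L_k\le\ell_+$ and $0<\lambda\le\min\{1/T_k,\,M/T\}$, then*

$$E_k\exp\{\lambda[\Phi(L_{k+1})-\Phi(L_k)]\}\le\exp\{\lambda[e_k-\delta a_k\Phi'(L_k)]\}.$$

*Proof.* Let $X=\Phi(L_{k+1})-\Phi(L_k)$, and evaluate $\Phi'$, $V$ and $g$ at the current iterate. The function $\Phi\circ L$ is $C^2$ and constant outside a compact set. Hence

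$$|X|\le C\|Z_k\|,\qquad|X-\Phi'g^\top Z_k|\le C\|Z_k\|^2 .$$

Also $\|Z_k\|\le Cb_k(1+|\epsilon_k|)$, and $\lambda b_k\to0$ uniformly by (A1). From (2) and C2,

$$\begin{aligned}
E_kX&\le a_k\Phi'\,(-\|g\|^2+Cc_k)+Cb_k^2,\\
E_kX^2&\le b_k^2\Phi'^2\,(\rho^2V\|g\|^2+Cc_k)+Cb_k^3,\\
E_k|X|^3e^{\lambda|X|}&\le C(\Phi'b_k^3+b_k^4).
\end{aligned}$$

Use $e^u\le1+u+u^2/2+|u|^3e^{|u|}$ and $\lambda b_k^2\le a_k$ to obtain

$$E_ke^{\lambda X}\le1+\lambda a_k\Phi'\Big[-\big(1-\tfrac12\rho^2V\Phi'\big)\|g\|^2+C(c_k+\lambda b_k)\Big]+C\lambda b_k^2 .$$

Where $\Phi'>0$, the iterate lies in a compact set that excludes $\theta^*$. There $(1-\frac12\rho^2V\Phi')\|g\|^2\ge2\delta$ for some $\delta>0$. So the bracket is at most $-\delta$ once $N$ is large and $k$ is at least a fixed $k_0$. Take $e_k=C(b_k^2+a_k1_{\{k<k_0\}})$ and use (A1). ∎

Let $\tau\le\tau'$ be stopping times such that the hypotheses of Lemma 1 hold for $\tau\le k<\tau'$, with a deterministic $\lambda$. Optional stopping for a nonnegative supermartingale gives

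$$E\Big[\exp\Big\{\lambda\Phi(L_{\tau'})+\lambda\delta\!\!\sum_{\tau\le k<\tau'}\!\!a_k\Phi'(L_k)\Big\};\ \tau'<\infty\ \Big|\ \mathcal F_\tau\Big]\le e^{\lambda\Phi(L_\tau)+o(1/T)}.\tag{A4}$$

This has two consequences.

**(a)** Suppose $\lambda\le M/T$, and $\lambda T_k\le1$ throughout a possibly infinite window that starts at $\tau$. Given $\mathcal F_\tau$, the probability of reaching $L_k\ge\ell_+$ in that window is at most

$$\exp\{-\lambda[\bar\Phi-\Phi(L_\tau)]+o(1/T)\}.$$

**(b)** Assume (A2), and fix $L^*<\ell_1<\ell_2$ and $0\le s<s'$. The event that $\ell_1\le L_k\le\ell_2$ throughout $[n+sN,\,n+s'N]$ is negligible. To see this, apply (A4) with $\lambda=1/T$ and an admissible function whose derivative is positive on $[\ell_1,\ell_2]$.

Taking $\tau=n$ and $\lambda=1/T$ in (a), and using (A3), gives $\limsup T\log P(\mathcal D)\le-J(L(x))$. This does not use (A2), so it proves the last assertion of Proposition 1.

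For SPSA2, (2) holds with $V\equiv\sigma^2/2$, and the proof of Lemma 1 applies with the sum of the two absolute noise terms in place of $|\epsilon_k|$. The corresponding integral $J$ is infinite. This proves Proposition 3.

From now on assume (A2). Fix $\eta>0$ and an admissible $\Phi$ with $\bar\Phi>\Phi(L(x))$. On $\mathcal D$, at least one of the following occurs:

1. $L_k$ reaches $\ell_+$ by iteration $n+\eta N$.
2. $L_k$ stays in $[\ell_-,\ell_+]$ until that iteration.
3. $L_k$ falls below $\ell_-$ by that iteration and later reaches $\ell_+$.

By (a), the first event has $\limsup T\log P$ at most

$$-[\bar\Phi-\Phi(L(x))]\,\min\Big\{M,\ 1\big/\max_{[0,\eta]}f\Big\}.\tag{A5}$$

The second event is negligible by (b). By (a), the third has $\limsup T\log P\le-\bar\Phi$. Let $\eta\to0$ and $M\to\infty$, and then use (A3). This gives the upper bound in (4).

The same estimates show that, with probability tending to one, $L_k$ falls below any given $\ell_1>L^*$ by iteration $n+\eta N$. By (a), with $\Phi'$ supported in $(\ell_1,\ell_2)$, the probability that it later reaches a given $\ell_2>\ell_1$ tends to zero. Hence

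$$\hat\theta_{n+\lfloor sN\rfloor}\to\theta^*\quad\text{in probability, for each }s>0.\tag{A6}$$

### Lower bound

Let $n_0=n+\lfloor sN\rfloor$ with $f(s)>0$. Suppose that $\hat\theta_{n_0}\to\bar x$ in probability and that $J(L(\bar x))<\infty$. We shall prove

$$\liminf T\log P(\|\hat\theta_k\|\to\infty)\ge-J(L(\bar x))/f(s).\tag{A7}$$

The choice $s=0$, $\bar x=x$ gives the first term in (4) whenever that term is finite. If $\chi<1$, then $s^*>0$, and by (A6) the choice $s=s^*$, $\bar x=\theta^*$ gives the second term whenever it is finite. If $\chi=1$, the first term is the minimum. Thus (A7) completes the proof of Proposition 1.

Since $f(s)>0$, we have $n_0\to\infty$. Therefore $c_k\to0$ uniformly for $k\ge n_0$.

**Lemma 2.** *For any $R>\|\bar x\|$ and $\omega>0$, there are deterministic $n_1=n_0+o(N)$ such that*

$$\liminf T\log P(\|\hat\theta_{n_1}\|\ge2R)\ge-[J(L(\bar x))+\omega]/f(s).$$

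*Proof.* We first choose a path $\phi$. From any point other than $\theta^*$, the ascent flow $\dot\phi=g(\phi)$ leaves every compact set. Indeed, $L$ increases along it at the rate $\|g\|^2$, which is bounded below on compact sets that exclude $\theta^*$. Follow this flow from $\bar x$ until $\|\phi\|=2R+1$. If $\bar x=\theta^*$, first traverse a short straight segment in unit time.

Let $\bar t$ be the duration of the path, and set

$$S=\int_0^{\bar t}\frac{\|\dot\phi+g(\phi)\|^2}{2\rho^2V(L(\phi))}\,dt .$$

Along the ascent flow the integrand equals $\frac{2}{\rho^2V}\frac{d}{dt}L(\phi)$. The contribution of the segment tends to zero with its length. So we may arrange that $S\le J(L(\bar x))+\omega$. Since $J(L(\bar x))<\infty$, there is $r\in(0,1]$ such that $V\circ L$ is bounded away from zero within distance $r$ of the path.

Put $t_k=\sum_{n_0\le j<k}a_j$, and let $n_1$ be the first index with $t_{n_1}\ge\bar t$. Extend $\phi$ as a constant beyond $\bar t$. By (A2), $n_1-n_0=o(N)$, so $T_k/T\to f(s)$ uniformly on $[n_0,n_1]$.

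Define a law $Q$ that agrees with $P$ up to $n_0$. For $n_0\le k<n_1$, give $(\Delta_k,\epsilon_k)$ the conditional density $1+z_k$ relative to $P$, where

$$z_k=-c_k(L_k+\bar\epsilon_k)\,u_k^\top\xi_k,\qquad u_k=\frac{\dot\phi(t_k)+g(\hat\theta_k)}{\rho^2V(L_k)},\qquad\bar\epsilon_k=\epsilon_k1_{\{|\epsilon_k|\le c_k^{-1/2}\}} .$$

Set $u_k=0$ from the first time that $\|\hat\theta_k-\phi(t_k)\|>r$. This is a valid density for large $N$, because $E_kz_k=0$ and $|z_k|\le Cc_k^{1/2}$.

Before that exit time, $E_k[y_k(L_k+\bar\epsilon_k)\xi_k\xi_k^\top]=\rho^2V(L_k)I+o(1)$ uniformly. With (2), this gives

$$E_k^QZ_k=a_k[\dot\phi(t_k)+o(1)],\qquad E^Q_k\|Z_k\|^2\le Cb_k^2 .$$

The sums of $a_k\dot\phi(t_k)$ are Riemann sums for the increments of $\phi$. The stopped martingale part tends to zero uniformly in $Q$-probability, by Doob's inequality and (A1). Therefore

$$\max_{n_0\le k\le n_1}\|\hat\theta_k-\phi(t_k)\|\to0\quad\text{in }Q\text{-probability}.$$

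In particular, $F=\{\|\hat\theta_{n_1}\|\ge2R\}$ has $Q(F)\to1$.

The relative entropy $\mathcal H$ of $Q$ with respect to $P$ is the $Q$-expectation of the sum of the terms

$$E_k[(1+z_k)\log(1+z_k)]=(1+o(1))\,\frac{a_k}{2T_k}\,\rho^2V(L_k)\|u_k\|^2 .$$

By bounded convergence, $T\mathcal H\to S/f(s)$. The entropy inequality $\log P(F)\ge-(\mathcal H+\log2)/Q(F)$ finishes the proof. ∎

It remains to show that the passage from a large fixed radius to infinity costs almost nothing. We use Jensen's inequality as in the blow-up method of Kaplan (1963). The closing doubling step is of the kind used by Hutzenthaler *et al.* (2011) and Lauand and Meyn (2026).

**Lemma 3.** *There is $C$ such that, for every sufficiently large fixed $R$ and any deterministic $n_1=n_0+o(N)$ with $n_1\ge n_0$,*

$$P(\|\hat\theta_k\|\to\infty\mid\mathcal F_{n_1})\ge\exp\{-[CR^{1-m}+o(1)]/T\}$$

*uniformly on $\{\|\hat\theta_{n_1}\|\ge2R\}$.*

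*Proof.* Condition on $\mathcal F_{n_1}$. Take $R\ge2$ so large that the bounds in C3 hold for $\|\theta\|\ge R-1$, and $N$ so large that $c_k\|\Delta_k\|\le1$. For $n_1\le k\le n_1+N$ we have

$$a_k\ge\underline a:=a_n/(s+3)^\alpha,\qquad c_k^2\le C\underline a/T .$$

Let $q=1/(m-1)$, and let $\tau$ be the first $k\ge n_1$ with $\|\hat\theta_k\|\ge N^q$. If $\tau=n_1$, go directly to Step 4.

*Step 1: an outward bias.* Let $d_k=\hat\theta_k/\|\hat\theta_k\|$, taken to be any fixed unit vector at the origin. Define $Q$ by the conditional densities $1-Bc_kd_k^\top\xi_k$, where $B$ is a constant.

If $\|\hat\theta_k\|\ge R$, the bound $\|g\|\le KL$ gives $L(\hat\theta_k+c_k\Delta_k)=L_k(1+O(c_k))$. The noise still has mean zero and is independent of $\Delta_k$. Hence

$$E_k^Q\,d_k^\top Z_k\ge a_kL_k\big(\tfrac12B\rho^2-C\big)$$

for large $N$, with $C$ independent of $B$ and $R$. Fix $B$ so that the last factor is at least $1$.

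Put $Y_k=(\|\hat\theta_k\|-R)_+$. Since $\|\hat\theta_{k+1}\|\ge\|\hat\theta_k\|+d_k^\top Z_k$,

$$E_k^QY_{k+1}\ge Y_k+\underline a\,Y_k^m\qquad(n_1\le k\le n_1+N).\tag{A8}$$

This inequality is trivial when $Y_k=0$.

*Step 2: growth of the mean.* Let $h=\lceil C_1(R^{1-m}/\underline a+\log N)\rceil$, where $C_1$ is a sufficiently large constant. By (A2), $h=o(N)$. Put $G=\{\tau\le n_1+h\}$. We claim that

$$E^Q[Y_\tau;G]>R/2.\tag{A9}$$

Suppose not. Write $\mu_k=E^QY_{k\wedge\tau}$ and $w_k=E^Q[Y_k;\tau>k]$. Then $\mu_k\ge Y_{n_1}\ge R$, and so $w_k\ge\mu_k-R/2\ge\mu_k/2$ for $k\le n_1+h$. In particular, $\mu_k\le2N^q$ for these $k$. On the other hand, (A8) and Jensen's inequality give

$$\mu_{k+1}\ge\mu_k+\underline a\,w_k^m\ge\mu_k+\underline a\,(\mu_k/2)^m .$$

Thus $\mu_k$ passes from $2^jR$ to $2^{j+1}R$ in at most $1+2^m(2^jR)^{1-m}/\underline a$ steps. Summing over $O(\log N)$ values of $j$ shows that $\mu_k$ exceeds $2N^q$ within $h$ steps. This contradiction proves (A9).

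*Step 3: removing the bias.* The likelihood ratio $\Lambda=dQ/dP$ over these $h$ steps satisfies

$$E\Lambda^2=\prod_k(1+B^2\rho^2c_k^2)\le\exp\{Ch\underline a/T\}\le\exp\{[CR^{1-m}+o(1)]/T\}.$$

The polynomial upper bound in C3 gives

$$E[Y_\tau^4;G]\le\sum_{n_1\le k<n_1+h}E[\|\hat\theta_{k+1}\|^4;\tau>k]\le N^C.$$

By (A9) and Hölder's inequality,

$$1\le E[\Lambda Y_\tau;G]\le(E\Lambda^2)^{1/2}\,N^{C/4}\,P(G)^{1/4}.$$

Since $T\log N\to0$, it follows that $P(G)\ge\exp\{-[CR^{1-m}+o(1)]/T\}$.

*Step 4: doubling.* Condition on $\mathcal F_\tau$ and on $G$. By Chebyshev's inequality, with probability $1-O(N^{-2q})$ we have $|\epsilon_{\tau+j}|\le2^jN^q$ for all $j\ge0$. On this event we show by induction that $r_j=\|\hat\theta_{\tau+j}\|\ge2^jN^q$.

This holds for $j=0$. If it holds for $j$, then $y_{\tau+j}\ge(r_j-1)^m-r_j\ge r_j^m/2$ for large $N$. Also $b_{\tau+j}\ge\underline a/[c(1+j)]$, so

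$$b_{\tau+j}\,r_j^{m-1}\ge\frac{N\underline a}{c}\,\frac{2^{j(m-1)}}{1+j}.$$

By (A2), the right side tends to infinity uniformly in $j$. Since $\|\xi_k\|$ is bounded away from zero,

$$r_{j+1}\ge\tfrac12b_{\tau+j}\|\xi_{\tau+j}\|\,r_j^m-r_j\ge2r_j .$$

Hence $\|\hat\theta_k\|\to\infty$ on this event. ∎

Multiply the bounds in Lemmas 2 and 3, and then let $\omega\to0$ and $R\to\infty$. This proves (A7), and with it Proposition 1.

### Time of divergence

We now prove Proposition 2. Here $\chi=0$ and $s^*=2\gamma/\beta$. With $J^*=J(L^*)$, Proposition 1 gives $P(\mathcal D)=\exp\{-[J^*+o(1)]/T\}$. It is enough to show that early and late divergence each have a strictly larger exponent.

*Early divergence.* Fix $s_1\in(\eta,s^*)$. There is $\zeta>1$ such that $\zeta T_k\le T$ for $k\le s_1A$ and large $A$. By (A3), we can choose $\Phi$ with $\ell_-<\ell<\ell_+$, $\bar\Phi>\Phi(L(x))$ and

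$$\bar\Phi+(\zeta-1)\Phi(\ell)>J^* .$$

Let $\tau$ be the first time that $L_k<\ell_-$. Apply (b) and (A5) on a short enough initial window, with $M$ large. Since $f(0)=0$, they give $P(\tau>\eta A)\le e^{-(J^*+1)/T}$ for large $A$.

Let $\tau'$ be the first time after $\tau$ that $L_k\ge\ell$. If $\tau\le\eta A$ and $\kappa\le s_1A$, then $\tau'\le s_1A$. By (a), and because $\Phi(L_{\tau'})\ge\Phi(\ell)$,

$$P(\mathcal D\mid\mathcal F_{\tau'})\le\exp\{[\zeta\Phi(L_{\tau'})-(\zeta-1)\Phi(\ell)-\bar\Phi+o(1)]/T\}.$$

Apply (A4) between $\tau$ and $\tau'\wedge\lfloor s_1A\rfloor$ with $\lambda=\zeta/T$, noting that $\Phi(L_\tau)=0$. This yields

$$P(\mathcal D,\ \tau\le\eta A,\ \kappa\le s_1A)\le\exp\{-[\bar\Phi+(\zeta-1)\Phi(\ell)+o(1)]/T\}.$$

Therefore $P(\kappa\le s_1A\mid\mathcal D)\to0$.

*Late divergence.* Fix $s^*<s_2<s_3$. Choose $\zeta>1$ such that $\zeta T_k\le T$ for $k\ge s_2A$ and large $A$. Then choose $\Phi$ with $\ell_-<\ell$ and $\zeta\bar\Phi>J^*$.

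If $\kappa>s_3A$, then $L_k<\ell$ throughout $[s_2A,s_3A]$. By (b), apart from a negligible event, $L_k$ falls below $\ell_-$ somewhere in this window. From the first such time, (a) with $\lambda=\zeta/T$ bounds the probability of $\mathcal D$ by $\exp\{-[\zeta\bar\Phi+o(1)]/T\}$. Therefore $P(\kappa>s_3A\mid\mathcal D)\to0$.

Since $s_1$ and $s_3$ may be taken arbitrarily close to $s^*$, Proposition 2 follows. ∎
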